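# Dependent Objectives Reduce the Unavoidable Bias of Robust Pareto Set Identification From ε to ε^M

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Pareto set identification (PSI) in bandits with $M$ objectives, where each observed objective is replaced by an arbitrary value with probability $\epsilon$. Existing guarantees carry a bias of order $\epsilon$, inherited from the single-objective theory. We show that dependence between the objectives removes most of this bias when the adversary is oblivious. Suppose that the arms share a noise distribution and that the objectives are corrupted independently. For every noise density with integrable gradient, the optimal bias is then $\Theta(\epsilon^k)$, where $k$ is an interaction order of the noise. For Gaussian noise with a connected correlation graph $k=M$, and whenever $k=M$ we find the exact leading constant. We give an elimination algorithm that reaches accuracy $O(\epsilon^k)$ without knowing the noise distribution, with the usual inverse-squared-gap sample complexity. For Gaussian noise we also derive a spanning tree formula for the bias and prove that, under dependent corruptions, the bias is of the order of the probability that all objectives are corrupted at once. A prescient adversary still forces a bias of order $\epsilon$.

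## 1 Introduction

In a multi-objective multi-armed bandit (MO-MAB), pulling an arm produces a vector of rewards. The aim of PSI is to find, from few pulls, the arms that no other arm dominates. Auer et al. (2016) give gap-dependent sample complexity bounds for this problem, and Kone et al. (2023) study relaxations of it. Xue et al. (2026) show that additional objectives can reduce the number of pulls. These works assume clean feedback.

Contamination limits the attainable accuracy, however many pulls are made. In the model of Huber (1964), an observation is replaced by an arbitrary value with probability $\epsilon$, and a median can only be located up to a bias $D$ of order $\epsilon$. Altschuler et al. (2019) develop best arm identification under this limitation. They obtain the same bias for an oblivious adversary, which does not see the rewards, and a prescient one, which does. Korkmaz et al. (2022) treat PSI by taking a median in each objective. Their algorithm R-PSI returns arms that are $(2D+\alpha)$-optimal and cover the Pareto set within $2D$.

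Contamination of individual coordinates is called cellwise contamination in statistics (Alqallaf et al., 2009). Coordinatewise estimation is the standard remedy for location there too; see the survey of Hubert et al. (2026). Liu et al. (2021) use low-rank structure against an adversary that inspects the data, and their optimal error remains linear in the corrupted fraction.

### 1.1 Contribution and Comparison with Related Works

We ask whether the single-objective bias is really the limit for a multi-objective learner. It is not. Suppose that two objectives are corrupted independently, by values $Z$ chosen without seeing the reward $Y$. For bounded $f,g$, the observation $\tilde Y$ satisfies

$$\operatorname{Cov}(f(\tilde Y^1),g(\tilde Y^2))=(1-\epsilon)^2\operatorname{Cov}(f(Y^1),g(Y^2))+\epsilon^2\operatorname{Cov}(f(Z^1),g(Z^2)).$$

The adversary therefore has weight $\epsilon^2$ in the dependence between the objectives. For nonlinear $f,g$, that dependence also reveals the location of the arm. We show that this effect, taken to all orders, determines the optimal accuracy.

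**Table 1: Comparison with related work,** for Gaussian noise with a connected correlation graph and small $\epsilon$.

| Work | Setting | Adversary | Bias |
|---|---|---|---|
| Auer et al. (2016) | MO-MAB | None | $0$ |
| Altschuler et al. (2019) | MAB | Oblivious, prescient, malicious | $\Theta(\epsilon)$ |
| Korkmaz et al. (2022) | MO-MAB | Oblivious, prescient, malicious | $O(\epsilon)$ |
| This work | MO-MAB | Oblivious, independent corruptions | $\Theta(\epsilon^M)$ |
| This work | MO-MAB | Oblivious, dependent corruptions | $\Theta(\mathbb P(\text{all corrupted}))$ |
| This work | MO-MAB | Prescient | $\Omega(\epsilon)$ |

We prove the following.

- A criterion, valid for any two reward distributions, for when independent corruptions can make them indistinguishable (Theorem 1). It yields the optimal bias (Theorem 2).
- A gap-dependent guarantee for an algorithm that attains the optimal order of accuracy with unknown, possibly skewed or heavy-tailed noise (Theorem 3).
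- For Gaussian noise, the bias for every correlation matrix, a sample complexity lower bound, and the last two rows of Table 1 (Theorems 4 and 5).

These results do not contradict the worst-case statements of Korkmaz et al. (2022), whose class contains rewards with independent objectives. To our knowledge, Theorems 1 and 2 are also new for the cellwise model of Alqallaf et al. (2009).

We borrow several tools: the interaction measures of Streitberg (1990), minimum distance estimation (Donoho & Liu, 1988), and the forest formula of Brydges & Kennedy (1987) and Abdesselam & Rivasseau (1995). Phases of characteristic functions are used to remove unknown noise by Delaigle & Hall (2016). Our elimination scheme follows Auer et al. (2016).

### 1.2 Organization

Sections 2 and 3 give the notation and the model. Section 4 presents the algorithm, Section 5 the general results, and Section 6 the Gaussian results. Section 7 concludes. All proofs are in the appendix.

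## 2 Notation

Let $[n]=\{1,\dots,n\}$. Coordinates of a vector are written $x^d$, and $e_d$ is the $d$th unit vector. We write $x\prec y$ if $x\ne y$ and $x^d\le y^d$ for all $d$. The imaginary unit is $\mathrm i$.

A *law* is a Borel probability measure, and $\delta_z$ is the point mass at $z$. For a finite signed measure $\mu$ on $\mathbb R^M$, we write $\mu_S$ for its marginal on $S\subseteq[M]$, $\mu^\pm$ for its positive and negative parts, and $\tau_u\mu$ for its translate by $u$. Its total variation norm is $\|\mu\|$, so laws have norm one.

Let $\Pi(S)$ be the set of partitions of $S$, and let $b_k=\sum_{\mathcal P\in\Pi([k])}|\mathcal P|!$. Positive constants $c_M,C_M$ depend only on $M$ and may change between occurrences.

## 3 Problem Formulation

There are $K\ge2$ arms with unknown median vectors $m_1,\dots,m_K\in\mathbb R^M$. Pulling arm $i$ in round $n$ generates $Y_n=m_i+\xi_n$. The noise $\xi_n$ has law $\nu$, each marginal of which has median zero. Fix $L>0$ with $\mathbb P(|\xi_n^d|\le L)\ge0.95$ for all $d$. This number is used only in the analysis.

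### 3.1 Adversarial Contamination Models

In round $n$ a random set $B_n\subseteq[M]$ of objectives is corrupted. It has law $Q$, and $\mathbb P(d\in B_n)=\epsilon\in(0,1/4]$ for every $d$. The learner observes $\tilde Y_n^d=Z_n^d$ for $d\in B_n$ and $\tilde Y_n^d=Y_n^d$ otherwise.

*Oblivious adversary.* It chooses $Z_n\in\mathbb R^M$ first. Then $\xi_n$ and $B_n$ are drawn, independently of each other and of everything before. We allow $Z_n$ to depend on the instance, the pulled arm and all earlier rounds. Our lower bounds use only i.i.d. choices for each arm.

*Prescient adversary.* It may also see $Y_n$ before choosing $Z_n$.

The adversary is oblivious except in Theorem 5(ii). Except in Lemma 2 and Theorem 5, the corruptions are *independent*, meaning that $Q(S)=\epsilon^{|S|}(1-\epsilon)^{M-|S|}$. The coordinates of $Z_n$ may always be arbitrarily dependent.

### 3.2 Unavoidable Bias and Interaction Measures

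If $Y\sim F$ and $Z\sim G$, the observation has law

$$F\star G=\sum_{S\subseteq[M]}Q(S)\,F_{S^c}\otimes G_S .$$

**Definition 1.** Laws $F,F'$ are *confusable* if $F\star G=F'\star G'$ for some laws $G,G'$. The *unavoidable bias* is

$$D^*=\tfrac12\sup\{\|u\|_\infty:\ \nu\text{ and }\tau_u\nu\text{ are confusable}\}.$$

**Definition 2.** For nonempty $S\subseteq[M]$, the *interaction measure* (Streitberg, 1990) of a law $F$ is

$$\kappa_S(F)=\sum_{\mathcal P\in\Pi(S)}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{A\in\mathcal P}F_A .\tag{1}$$

The *interaction order* of $\nu$ is $k(\nu)=\min_d\max\{|S|:d\in S,\ \kappa_S(\nu)\ne0\}$.

For example, $\kappa_{\{1,2\}}(F)=F_{\{1,2\}}-F_{\{1\}}\otimes F_{\{2\}}$. Independent objectives have $k(\nu)=1$, while $k(\nu)=M$ unless $\kappa_{[M]}(\nu)$ vanishes identically.

For $\omega\in\mathbb R^M$ with support $S$, put $\kappa(F;\omega)=\int e^{\mathrm i\omega\cdot x}\,d\kappa_S(F)$. This is the joint cumulant of the variables $e^{\mathrm i\omega^dY^d}$, $d\in S$. It satisfies $\kappa(\tau_uF;\omega)=e^{\mathrm i\omega\cdot u}\kappa(F;\omega)$.

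**Lemma 1.** For all laws $F,G$ and nonempty $S$,

$$\kappa_S(F\star G)=(1-\epsilon)^{|S|}\kappa_S(F)+\epsilon^{|S|}\kappa_S(G).$$

### 3.3 Suboptimality Gap and Pareto Accuracy

The Pareto set is $P^*=\{i:\nexists j,\ m_i\prec m_j\}$. The gap of arm $i$ is $\Delta_i=\max_{j\in P^*}\min_d(m_j^d-m_i^d)\ge0$.

**Definition 3.** An algorithm is *$(\alpha,\beta,\delta)$-accurate* if, for all medians and all adversaries, with probability at least $1-\delta$ it stops and returns a set $P$ with the following properties.

1. Accuracy: $\Delta_i\le\alpha$ for all $i\in P$.
2. Coverage: for each $j\in P^*$, some $i\in P$ has $m_j^d-m_i^d\le\beta$ for all $d$.

In these terms R-PSI is $(2D+\alpha,2D,\delta)$-accurate. The next lemma says that $D^*$ is the best value that can replace $D$.

**Lemma 2.** Let $\nu$ and $Q$ be arbitrary and known, $0\le\beta\le\alpha$, and $0<\delta<1/2$. An $(\alpha,\beta,\delta)$-accurate algorithm exists if $\alpha+\beta>4D^*$, and none exists if $\alpha+\beta<4D^*$.

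## 4 A Robust Learning Algorithm

Our algorithm, Interaction-based PSI (I-PSI), compares arms through the phases of their empirical cumulants. It does not know $\nu$.

A *probe* is a triple $p=(d,\omega,h)$, with a direction $d\in[M]$, $\omega\in\mathbb Q^M$ and rational $h>0$, such that $\omega$ and $\omega'=\omega+he_d$ have the same support $S_p$. Fix an enumeration of all probes. Stage $t\ge1$ uses the first $4^t$ probes and the parameters

$$r_t=2^{-t-4},\qquad n_t=\left\lceil\frac4{r_t^2}\log\frac{2^{M+4}8^tK}{\delta}\right\rceil,\qquad U_{p,t}=b_{|S_p|}\big(\epsilon^{|S_p|}+r_t\big).$$

Let $\hat F_i$ be the empirical law of $n_t$ fresh observations of arm $i$. For a law $F$ and $X\sim F$, define the interval

$$J^d(F)=\{x:\ \mathbb P(X^d\le x)\ge1/3,\ \mathbb P(X^d\ge x)\ge1/3\}.$$

For each probe let $x_i=\kappa(\hat F_i;\omega)$, $x_i'=\kappa(\hat F_i;\omega')$ and $g_i=\min(|x_i|,|x_i'|)$. The probe is *usable* for arm $i$ if $g_i>U_{p,t}$. In that case set

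$$z_i=\frac{x_i'/|x_i'|}{x_i/|x_i|}.$$

This estimates $e^{\mathrm ihm_i^d}$ times an unknown factor common to all arms.

The confidence set $C_{ij}^d$ for $m_j^d-m_i^d$ consists of all $u\in J^d(\hat F_j)-J^d(\hat F_i)$ such that

$$|z_j-e^{\mathrm ihu}z_i|\le4U_{p,t}\,(1/g_i+1/g_j)\tag{2}$$

for every probe of the stage that has direction $d$ and is usable for both arms.

> **Algorithm 1: I-PSI**
>
> **Input:** $\alpha,\delta,\epsilon$. **Initialize:** $\mathcal A=[K]$.
>
> For $t=1,2,\dots$:
> 1. **Sampling.** Pull each arm of $\mathcal A$ $n_t$ times and form the sets $C_{ij}^d$.
> 2. **Elimination.** Remove every $i$ for which some $j\in\mathcal A\setminus\{i\}$ has $\inf C_{ij}^d>0$ for all $d$.
> 3. **Identification.** If for all distinct $i,j\in\mathcal A$ some $d$ has $\sup C_{ij}^d\le\alpha$, return $P=\mathcal A$.

## 5 Accuracy and Sample Complexity Analysis

### 5.1 Good Event

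The *strength* of a probe is $\sigma_p=h\min(|\kappa(\nu;\omega)|,|\kappa(\nu;\omega')|)$. A probe is *admissible* if $\sigma_p>0$ and $h\le1/L$.

If $\kappa_S(\nu)\ne0$, its Fourier transform is nonzero on an open subset of $\mathbb R^S$. Hence admissible probes with support $S$ exist for every direction $d\in S$.

Put $\Gamma=12\pi(4/3)^Mb_M$.

**Lemma 3.** With probability at least $1-\delta$, the following holds for every stage $t$, all arms $i,j$ sampled in it, and all $d$. The set $C_{ij}^d$ contains $m_j^d-m_i^d$. Moreover, for each admissible probe $p$ with direction $d$ among the first $4^t$,

$$|u-(m_j^d-m_i^d)|\le\Gamma\,(\epsilon^{|S_p|}+r_t)/\sigma_p\qquad\text{for all }u\in C_{ij}^d .$$

### 5.2 Main Results

With one objective, two laws are confusable exactly when $\frac{1-\epsilon}{\epsilon}\|F-F'\|\le2$ (see Chen et al., 2018). Our first theorem is the multi-objective counterpart. It makes no assumption on the two laws.

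**Theorem 1.** For laws $F,F'$ on $\mathbb R^M$, put

$$a_S=\Big(\frac{1-\epsilon}{\epsilon}\Big)^{|S|}\|\kappa_S(F)-\kappa_S(F')\|,\qquad \zeta=\exp\Big(\sum_{\emptyset\ne S\ne[M]}a_S\Big)-1 .$$

(i) If $F,F'$ are confusable, then $a_S\le2b_{|S|}$ for all nonempty $S$, and $a_{[M]}\le2+\zeta$.

(ii) If $a_{[M]}<2-\zeta$, then $F,F'$ are confusable. In particular, this holds if $\sum_{S\neq\emptyset}a_S\le1$.

Up to constants depending on $M$, the contamination needed to confuse two laws is thus $\max_S\|\kappa_S(F)-\kappa_S(F')\|^{1/|S|}$.

**Theorem 2.** Let $k=k(\nu)$. For every $\nu$ there is a constant $C_\nu$ with $D^*\le C_\nu\epsilon^k$. If $\nu$ has a density with integrable weak gradient, then $D^*=\Theta(\epsilon^k)$. If in addition $k=M$, then as $\epsilon\to0$,

$$D^*=\frac{(1+o(1))\,\epsilon^M}{\min_{\|u\|_\infty=1}\|\partial_u\kappa_{[M]}(\nu)\|},$$

where $\partial_u$ denotes the directional derivative of the density.

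Together with Lemma 2, this determines the optimal accuracy of PSI. The next theorem shows that its order is attained without knowledge of $\nu$.

**Theorem 3.** Let $\nu$ be arbitrary. With probability at least $1-\delta$, both of the following hold.

(i) If I-PSI stops, then $P^*\subseteq P$ and $\Delta_i\le\alpha$ for all $i\in P$.

(ii) Let $p_1,\dots,p_M$ be any admissible probes with directions $1,\dots,M$, and suppose that $\alpha\ge4\Gamma\max_d\epsilon^{|S_{p_d}|}/\sigma_{p_d}$. Let $\sigma$ be their least strength and $\ell$ their largest index. Then I-PSI stops after at most

$$C_M\sum_{i=1}^KA_i\log\frac{KA_i}{\delta}\quad\text{pulls, where}\quad A_i=\ell+\frac1{\sigma^2\max(\alpha,\Delta_i)^2}.$$

The probes can be chosen with $|S_{p_d}|\ge k(\nu)$, depending on $\nu$ alone. Then $\sigma$ and $\ell$ are constants, and (ii) applies whenever $\alpha\ge C_\nu\epsilon^{k(\nu)}$. If every dominated arm has gap larger than $\alpha$, the output is exactly $P^*$.

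**Remark 1.** The arms may instead have different noise laws, each symmetric about the origin. Their cumulants are then real, so $z_i^2$ estimates $e^{2\mathrm ihm_i^d}$. In (2), square $z_i$ and $z_j$, replace $h$ by $2h$, and double the right side. Theorem 3 holds with the same proof, for probes with $h\le1/(2L)$ and with strengths minimized over the arms.

## 6 Results for Gaussian Rewards

Let $\nu=N(0,\Sigma)$, where $\Sigma=(\rho_{ab})$ is a correlation matrix with least eigenvalue $\lambda>0$. We may take $L=2$. The *correlation graph* joins $a$ and $b$ when $\rho_{ab}\ne0$. Define

$$w(S)=\max_{T\text{ a tree on }S}\ \prod_{ab\in T}|\rho_{ab}|,\qquad W(x)=\min_d\max\{w(S):d\in S,\ \epsilon^{|S|}\le x\,w(S)\}.$$

Here $w(S)=1$ for singletons, and an empty maximum is zero.

**Theorem 4.** Let $0<\alpha\le1$ and $\delta\le1/4$.

(i) Up to factors depending only on $M$ and $\lambda$,

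$$D^*\asymp\max_d\ \min_{S\ni d}\ \frac{\epsilon^{|S|}}{w(S)}.$$

Moreover, $k(\nu)$ is the size of the smallest component of the correlation graph.

(ii) If $W:=W(c_M\alpha)>0$, then with probability at least $1-\delta$, I-PSI succeeds within $C_MK(\alpha W)^{-2}\log\frac{K}{\delta\alpha W}$ pulls.

(iii) Suppose that the eigenvalues of $\Sigma$ lie in $[3/4,5/4]$, and let $W':=W(C_M\alpha)$. Every $(\alpha,\alpha,\delta)$-accurate algorithm, even one that knows $\Sigma$, needs at least $c_MK(\alpha W')^{-2}\log(1/\delta)$ expected pulls on some instance. If $W'=0$, no such algorithm exists.

**Example 1.** Take $M=2$ and $\epsilon\ll|\rho|\le1/4$. Up to constants and logarithms, the worst-case cost is $K/\alpha^2$ for $\alpha\gg\epsilon$. It rises to $K/(\alpha\rho)^2$ for $\epsilon^2/|\rho|\ll\alpha\ll\epsilon$, and the problem is unsolvable for $\alpha\ll\epsilon^2/|\rho|$.

As $\rho\to0$, the constant in Theorem 2 is asymptotic to $\pi\sqrt e/(4|\rho|)$. The optimal bias is then about $1.29\,\epsilon^2/|\rho|$, against about $1.25\,\epsilon$ for the sample median.

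Our last theorem examines the two assumptions on the contamination.

**Theorem 5.** Let $Q$ be arbitrary, and let $q=Q([M])$.

(i) If the correlation graph is connected, there are $\epsilon_0,c,C>0$, depending only on $\Sigma$, such that $cq\le D^*\le Cq$ whenever $\epsilon\le\epsilon_0$.

(ii) Against a prescient adversary, no algorithm is $(\alpha,\beta,\delta)$-accurate if $\delta<1/2$ and $\alpha+\beta<2\epsilon\sqrt{2\pi\lambda}$.

In particular, under the conditions of (i), there is no bias at all if every pull leaves at least one objective intact. The learner does not need to know which one.

## 7 Conclusion

Against an oblivious adversary, the accuracy of robust PSI is governed by the interactions between the objectives, which coordinatewise medians discard. Using them lowers the bias from order $\epsilon$ to order $\epsilon^{k(\nu)}$, and this is optimal for smooth noise. Oblivious and prescient adversaries cause the same bias with one objective, but can differ by a factor of order $\epsilon^{M-1}$ with $M$ objectives.

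Our constants grow quickly with $M$, so the results concern fixed $M$ and small $\epsilon$, and we have not evaluated I-PSI numerically. Two questions remain open: the bias for fixed $\epsilon$ as $M\to\infty$, and a sample-efficient algorithm for an unknown dependent corruption law.

## A Appendix

### A.1 Two Elementary Facts

Both facts hold for every $Q$.

Pull arm $i$ for $n$ consecutive rounds. Let $\hat F$ and $\hat G$ be the empirical laws of the observations and of the adversary's vectors, and put $\bar F=\tau_{m_i}\nu\star\hat G$. Given the past and $Z_s$, observation $s$ has law $\tau_{m_i}\nu\star\delta_{Z_s}$, and these laws average to $\bar F$. Apply the Azuma–Hoeffding inequality to real and imaginary parts. For each fixed complex function with $|f|\le1$, this gives

$$\mathbb P\Big(\Big|\int f\,d(\hat F-\bar F)\Big|>r\Big)\le4e^{-nr^2/4}.\tag{3}$$

Next, let $F=\tau_m\nu\star G$. Since $\epsilon\le1/4$, the events $\{x^d\le m^d\}$, $\{x^d\ge m^d\}$ and $\{|x^d-m^d|\le L\}$ have $F$-probability at least $3/8$, $3/8$ and $0.7125$. Hence

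$$m^d\in J^d(F)\subseteq[m^d-L,m^d+L].\tag{4}$$

This remains true for any law that changes these three probabilities by at most $1/32$.

### A.2 Proofs of Lemma 1 and Theorem 1

Consider families $x=(x_S)_{S\subseteq[M]}$, where $x_S$ is a finite signed measure on $\mathbb R^S$ and $x_\emptyset\in\mathbb R$. The product

$$(x*y)_S=\sum_{A\subseteq S}x_A\otimes y_{S\setminus A}$$

makes them a commutative algebra with a unit $1$. The norm $|x|=\sum_S\|x_S\|$ is submultiplicative. For $t\ne0$, the map $(\Lambda_tx)_S=t^{|S|}x_S$ is an automorphism.

Families with $x_\emptyset=0$ are nilpotent, so the series for $\exp x$ and $\log(1+x)$ are finite and obey the usual rules. In particular, $(\exp x)_S=\sum_{\mathcal P\in\Pi(S)}\bigotimes_{A\in\mathcal P}x_A$.

Identify a law with its family of marginals. Then (1) says that $(\log F)_S=\kappa_S(F)$. Independent corruptions give $F\star G=\Lambda_{1-\epsilon}F*\Lambda_\epsilon G$. Taking logarithms proves Lemma 1.

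Call a signed measure *centered* if integrating out any one coordinate gives zero. Every difference $\kappa_S(F)-\kappa_S(F')$ is centered. For $|S|=1$ this is clear. For $|S|\ge2$ it holds because a joint cumulant with a constant argument vanishes.

The next lemma constructs the adversary.

**Lemma 4.** Suppose that $\eta_\emptyset=0$, all other $\eta_S$ are centered, and $|\exp\eta-1|<2$. Then there are laws $G,G'$ with $G'=\exp(\eta)*G$.

*Proof.* Let $H=\exp\eta$. Each $H_S$ with $S\ne\emptyset$ is centered, so it has mass zero. Thus $s:=\sum_{S\ne\emptyset}\|H_S^-\|<1$.

The operator $\mathcal T\mu=\sum_{S\ne\emptyset}H_S^-\otimes\mu_{S^c}$ preserves positivity and multiplies mass by $s$. Therefore $G=(1-s)\sum_{n\ge0}\mathcal T^n\delta_0$ is a law, and $G-\mathcal TG=(1-s)\delta_0$. It follows that

$$G':=\sum_SH_S\otimes G_{S^c}=(1-s)\delta_0+\sum_{S\ne\emptyset}H_S^+\otimes G_{S^c}$$

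is also a law. By centering, the marginal of $H_S\otimes G_{S^c}$ on $U$ vanishes unless $S\subseteq U$. So the family of marginals of $G'$ is $H*G$. ∎

To prove Theorem 1, put $\gamma=(1-\epsilon)/\epsilon$, $\eta_\emptyset=0$ and $\eta_S=\gamma^{|S|}(\kappa_S(F)-\kappa_S(F'))$. By Lemma 1,

$$F\star G=F'\star G'\iff\log G'-\log G=\eta\iff G'=\exp(\eta)*G .$$

Write $\eta=\eta^0+\eta^1$, where $\eta^1$ keeps only the component $[M]$. Then $\exp\eta=\exp\eta^0+\eta^1$ and $|\exp\eta^0-1|\le\zeta$.

(i) By (1), $\|\kappa_S(G)\|\le b_{|S|}$ for every law. Hence $a_S=\|\kappa_S(G')-\kappa_S(G)\|\le2b_{|S|}$. Also,

$$G'-G=\eta_{[M]}+\big((\exp\eta^0-1)*G\big)_{[M]} .$$

The left side has norm at most $2$, and the last term has norm at most $\zeta$. So $a_{[M]}\le2+\zeta$.

(ii) We have $|\exp\eta-1|\le a_{[M]}+\zeta<2$, so Lemma 4 applies. If $\sum_Sa_S\le1$, then $a_{[M]}+\zeta\le e-1<2$. ∎

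### A.3 Proof of Lemma 2

*Impossibility.* Confusability is symmetric and is preserved by a common translation. If $\alpha+\beta<4D^*$, there are therefore $u$ and $d$ such that $\nu,\tau_u\nu$ are confusable and $2u^d>\alpha+\beta$.

Choose $s\in(\alpha,2u^d-\beta)$ and let $v=(s,\dots,s)$. Consider the instances $(m_1,m_2)=(0,v)$ and $(m_1,m_2)=(u,v-u)$. All other arms are the same in both and lie far below these two. The adversary can make the observations of each arm identically distributed in the two instances.

In the first instance $\Delta_1=s>\alpha$, so arm 1 must be omitted. In the second, arm 1 leads objective $d$ by $2u^d-s>\beta$, so it must be returned. One of the two success probabilities is at most $1/2$.

*Existence.* Let $\varrho=(\alpha+\beta)/4>D^*$. We first estimate each $m_i$ within $\varrho$. By (3) and (4), a preliminary sample lets us recenter the arm so that $m_i\in\Theta=[-L,L]^M$, with probability as close to one as desired.

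The laws on $[-\infty,\infty]^M$ form a weakly compact set. Metrize it by $\sum_l2^{-l}|\int f_l\,d(F-F')|$, where $(f_l)$ is dense in the unit ball of continuous functions. Let $\mathcal N_\theta$ be the set of all $\tau_\theta\nu\star G$ with $G$ in this compact set.

If $\mathcal N_\theta$ meets $\mathcal N_{\theta'}$, then mapping infinite coordinates to zero shows that $\tau_\theta\nu$ and $\tau_{\theta'}\nu$ are confusable. In that case $\|\theta-\theta'\|_\infty\le2D^*$. The map $(\theta,G)\mapsto\tau_\theta\nu\star G$ is continuous. By compactness, there is $s>0$ such that $\mathcal N_\theta$ and $\mathcal N_{\theta'}$ are more than $2s$ apart whenever $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|_\infty\ge2\varrho$.

By (3), the empirical law of a large enough sample is within $s$ of $\mathcal N_{m_i}$, with probability as close to one as desired, uniformly over adversaries. The set of $\theta\in\Theta$ whose $\mathcal N_\theta$ is within $s$ of that law then contains $m_i$ and has diameter at most $2\varrho$. The center $\hat m_i$ of its bounding box satisfies $\|\hat m_i-m_i\|_\infty\le\varrho$.

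Say that $j$ beats $i$ if $\hat m_j^d-\hat m_i^d>(\alpha-\beta)/2$ for all $d$. This is a strict partial order. Return the unbeaten arms. Each has gap at most $(\alpha-\beta)/2+2\varrho=\alpha$. Every other arm is beaten by a returned arm, which covers it within $2\varrho-(\alpha-\beta)/2=\beta$. ∎

### A.4 Proof of Lemma 3

For each arm and stage, apply (3) with $r=r_t$ to the following functions:

- the $3M$ indicators used for (4);
- the functions $\exp(\mathrm i\sum_{a\in A}\omega^ax^a)$, for all $A\subseteq[M]$ and both frequencies of each probe.

There are at most $2^{M+2}4^t$ functions, so the failure probability is at most $\delta2^{-t}/K$. A union bound over arms and stages gives $\delta$. Assume that no failure occurs.

Since $r_t\le1/32$, (4) holds for every $\hat F_i$. So $u_0:=m_j^d-m_i^d$ lies in $J^d(\hat F_j)-J^d(\hat F_i)$, and every point of that interval is within $2L$ of $u_0$.

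Fix a probe with direction $d$, and write $k=|S_p|$ and $U=U_{p,t}$. Characteristic functions have modulus at most one. Telescoping the products in (1) therefore gives $|\kappa(\hat F_i;\omega)-\kappa(\bar F_i;\omega)|\le b_kr_t$. By Lemma 1,

$$\big|x_i-(1-\epsilon)^ke^{\mathrm i\omega\cdot m_i}\kappa(\nu;\omega)\big|\le U,\tag{5}$$

and likewise for $x_i'$ and $\omega'$.

If the probe is usable for $i$, then (5) shows that $\kappa(\nu;\omega)$ and $\kappa(\nu;\omega')$ are nonzero. Let $z$ be $\kappa(\nu;\omega')/\kappa(\nu;\omega)$, normalized to modulus one. The inequality $\big|x/|x|-y/|y|\big|\le2|x-y|/|x|$ yields

$$|z_i-e^{\mathrm ihm_i^d}z|\le4U/g_i .$$

Since $z$ does not depend on the arm, $u_0$ satisfies (2). Hence $u_0\in C_{ij}^d$.

Now let $p$ be admissible, let $u\in C_{ij}^d$, and put $s=(1-\epsilon)^k\sigma_p/h$. We show that $|u-u_0|\le12\pi U/(hs)$, which implies the stated bound.

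*Case 1: $U>s/3$.* The right side exceeds $4\pi/h>2L$, so there is nothing to prove.

*Case 2: $U\le s/3$.* By (5), $g_i,g_j\ge2s/3>U$, so the probe is usable for both arms. Both $u$ and $u_0$ satisfy (2), and $h|u-u_0|\le2$. Therefore

$$\frac2\pi h|u-u_0|\le|e^{\mathrm ihu}-e^{\mathrm ihu_0}|\le\frac{24U}s .\qquad∎$$

### A.5 Proof of Theorem 2

Suppose that $\nu$ and $\tau_u\nu$ are confusable. Applying (4) to both descriptions of their common contaminated law gives $|u^d|\le L$.

Let $p$ be an admissible probe with direction $d$ and support $S$. By Theorem 1(i),

$$|\kappa(\nu;\omega)|\,|e^{\mathrm i\omega\cdot u}-1|\le2b_M\gamma^{-|S|},$$

and the same holds for $\omega'$. We also have

$$\tfrac2\pi h|u^d|\le|e^{\mathrm ihu^d}-1|\le|e^{\mathrm i\omega\cdot u}-1|+|e^{\mathrm i\omega'\cdot u}-1| .$$

Consequently,

$$|u^d|\le C_M\,\epsilon^{|S_p|}/\sigma_p.\tag{6}$$

Every direction has an admissible probe with $|S_p|\ge k$. This proves the upper bound.

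Now let $\nu$ have a density with integrable gradient. Its marginals and their tensor products have this property too, and hence so does each $\kappa_S(\nu)$. Thus $\|\kappa_S(\nu)-\tau_u\kappa_S(\nu)\|\le C_\nu\|u\|_\infty$.

Let $d$ attain the minimum defining $k(\nu)$, and take $u=c\,\epsilon^ke_d$. For the pair $\nu,\tau_u\nu$, we have $a_S=0$ unless $d\in S$ and $|S|\le k$. Hence $\sum_Sa_S\le1$ for small $c$, and Theorem 1(ii) gives $D^*\ge c\,\epsilon^k/2$.

Finally, let $k=M$. The map $u\mapsto\|\partial_u\kappa_{[M]}(\nu)\|$ is a norm, because the Fourier transform of $\kappa_{[M]}(\nu)$ is nonzero on an open set. For any fixed $C$, uniformly over $\|u\|_\infty\le C\epsilon^M$,

$$\zeta=O(\epsilon),\qquad a_{[M]}=\epsilon^{-M}\|\partial_u\kappa_{[M]}(\nu)\|+o(1).$$

For large $C$, this range contains every confusable shift. By Theorem 1, confusable shifts satisfy $\|\partial_u\kappa_{[M]}(\nu)\|\le(2+o(1))\epsilon^M$, and all shifts with $\|\partial_u\kappa_{[M]}(\nu)\|\le(2-o(1))\epsilon^M$ are confusable. Maximizing $\|u\|_\infty/2$ gives the formula. ∎

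### A.6 Proof of Theorem 3

Work on the event of Lemma 3. An eliminated arm is dominated, so no Pareto arm is eliminated. At termination, for each $i\in P$ and $j\in P^*\setminus\{i\}$, some $d$ has $m_j^d-m_i^d\le\alpha$. This proves (i).

For (ii), put $\Delta_i^\alpha=\max(\alpha,\Delta_i)$. Let $t_i$ be the first stage with $4^{t}\ge\ell$ and $\Gamma r_t/\sigma\le\Delta_i^\alpha/4$. In that stage, every confidence set lies within $\alpha/4+\Delta_i^\alpha/4\le\Delta_i^\alpha/2$ of its true difference.

*Case 1: $\Delta_i>\alpha$.* The Pareto arm attaining $\Delta_i$ is active. It eliminates $i$ if $i$ is still present.

*Case 2: $\Delta_i\le\alpha$.* All confidence sets have diameter at most $\alpha$. Each ordered pair of survivors has a coordinate whose confidence set has infimum at most zero, and hence supremum at most $\alpha$. The algorithm stops.

Case 2 applies to any Pareto arm, so the algorithm terminates. In both cases, arm $i$ is not pulled after stage $t_i$. Since $4^{t_i}\le C_MA_i$, it receives at most $\sum_{t\le t_i}n_t\le C_MA_i\log(KA_i/\delta)$ pulls. ∎

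### A.7 Proof of Theorem 4

We use the forest formula (Brydges & Kennedy, 1987; Abdesselam & Rivasseau, 1995). For a forest $T$ on $S$ and $s\in[0,1]^T$, let $s^T_{ab}$ be the minimum of $s$ along the path from $a$ to $b$. Set it to zero if there is no path, and to one if $a=b$. The matrix $s^T$ is positive semidefinite. Every smooth function $f$ of the variables $(s_{ab})_{a<b}$ satisfies

$$f(1,\dots,1)=\sum_{T\text{ a forest}}\int_{[0,1]^T}\Big(\prod_{ab\in T}\frac{\partial}{\partial s_{ab}}\Big)f\,(s^T)\,ds .$$

Take $f(s)=\exp(-\frac12\omega^\top(\Sigma_S\circ s)\omega)$, where $\circ$ is the entrywise product and $s_{aa}=1$. Each term factors over the components of its forest. Comparing with $F=\exp\log F$ in Section A.2 gives

$$\kappa(\nu;\omega)=\sum_{T\text{ a tree on }S}\ \prod_{ab\in T}(-\rho_{ab}\omega^a\omega^b)\int_{[0,1]^T}e^{-\omega^\top(\Sigma_S\circ s^T)\omega/2}\,ds.\tag{7}$$

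By the Schur product theorem, the eigenvalues of $\Sigma_S\circ s^T$ lie between the extreme eigenvalues of $\Sigma$. Let $\phi_V$ denote the $N(0,V)$ density. Fourier inversion shows that $\kappa_S(\nu)$ has density

$$\sum_T\Big(\prod_{ab\in T}\rho_{ab}\,\partial_a\partial_b\Big)\int\phi_{\Sigma_S\circ s^T}\,ds .\tag{8}$$

In particular,

$$\|\partial_d\kappa_S(\nu)\|\le C_{M,\lambda}\,w(S).\tag{9}$$

The trees in (7) can have opposite signs. The next lemma finds frequencies at which they do not cancel.

**Lemma 5.** There is a finite set of probes, depending only on $M$, with the following property. Whenever $d\in S$ and $w(S)>0$, it contains an admissible probe with direction $d$, support $S$ and strength at least $c_Mw(S)$.

*Proof.* Let $k=|S|$ and $A=\lceil2^{k+1}k^ke^{k^2/2}\rceil$. For $a\in S$ put $\omega^a=A^{-j_a}$, where the $j_a$ are independent and uniform on $[2k^4]$. Give edge $ab$ the weight $|\rho_{ab}|\omega^a\omega^b$.

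Consider two distinct edges of nonzero weight. Some vertex $a$ belongs to just one of them. Given the other exponents, at most two values of $j_a$ put the ratio of their weights in $(1/A,A)$. There are fewer than $k^4$ pairs of edges. So for some choice of exponents, all nonzero edge weights differ pairwise by a factor of at least $A$. Fix this choice.

Weight a tree by the product of its edge weights. The heaviest spanning tree is unique, and its weight $y$ is at least $c_Mw(S)$. Any other tree of positive weight can be improved by exchanging one edge, so it has weight at most $y/A$.

Take $h=\omega^d\le1/2$. Passing from $\omega$ to $\omega'$ multiplies each tree weight by a factor in $[1,2^k]$. At both frequencies the integrals in (7) lie in $[e^{-k^2/2},1]$. There are at most $k^k$ trees, so both cumulants have modulus at least

$$y\big(e^{-k^2/2}-2^kk^k/A\big)\ge\tfrac12e^{-k^2/2}y .$$

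Since $h\ge c_M$, the lemma follows. ∎

*Part (i).* By (8) and Lemma 5, $\kappa_S(\nu)\ne0$ exactly when $w(S)>0$. This identifies $k(\nu)$. The upper bound on $D^*$ follows from Lemma 5 and (6).

For the lower bound, let $\Psi$ be the right side of the formula, and let $d$ attain its maximum. For $u=c\Psi e_d$, we have $a_S=0$ if $d\notin S$. If $d\in S$, then (9) gives $a_S\le cC_{M,\lambda}\Psi w(S)\epsilon^{-|S|}\le cC_{M,\lambda}$. Theorem 1(ii) applies for small $c$.

*Part (ii).* For each $d$, choose a set attaining the maximum in the definition of $W(c_M\alpha)$, and take its probe from Lemma 5. For small $c_M$, these probes satisfy the condition of Theorem 3(ii). They have $\sigma\ge c_MW$ and $\ell\le C_M$.

*Part (iii).* Let $C_0$ be a large constant depending on $M$, and let $d$ attain the minimum in $W'=W(C_0\alpha)$. Put

$$u=4\alpha e_d,\qquad F'=\tau_u\nu,\qquad \vartheta_S=\kappa_S(\nu)-\kappa_S(F').$$

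Note that $\vartheta_S=0$ unless $d\in S$. Let $\mathcal R=\{S\ni d:\epsilon^{|S|}\le C_0\alpha w(S)\}$. Every $S\in\mathcal R$ has $w(S)\le W'$.

The adversary will cancel all interactions outside $\mathcal R$. Set $\eta_S=\gamma^{|S|}\vartheta_S$ for nonempty $S\notin\mathcal R$, and $\eta_S=0$ otherwise. By (9), $|\eta|\le1$ if $C_0$ is large. Lemma 4 provides laws with $\log G'-\log G=\eta$.

Let $\tilde F=\nu\star G$ and $\tilde F'=F'\star G'$. By Lemma 1, the family $\log\tilde F-\log\tilde F'$ has components $(1-\epsilon)^{|S|}\vartheta_S$ on $\mathcal R$ and vanishes elsewhere. Its square is zero, because all sets in $\mathcal R$ contain $d$. Exponentiating gives

$$\tilde F-\tilde F'=\sum_{S\in\mathcal R}(1-\epsilon)^{|S|}\,\vartheta_S\otimes\tilde F'_{S^c}.\tag{10}$$

Write $\chi(\mu,F)=\int(d\mu/dF)^2\,dF$. This functional is jointly convex and decreasing in $F$. Fix $S\in\mathcal R$, and for $V\subseteq S^c$ put $q_V=\epsilon^{|V|}(1-\epsilon)^{|S^c\setminus V|}$. Then

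$$\tilde F'_{S^c}=\sum_Vq_V\,F'_{S^c\setminus V}\otimes G'_V,\qquad \tilde F'\ge(1-\epsilon)^{|S|}\sum_Vq_V\,F'_{V^c}\otimes G'_V .$$

By convexity, and after cancelling the common factor $G'_V$,

$$\chi(\vartheta_S\otimes\tilde F'_{S^c},\tilde F')\le(4/3)^M\max_V\ \chi(\vartheta_S\otimes F'_{S^c\setminus V},\,F'_{V^c}).$$

All covariance eigenvalues involved lie in $[3/4,5/4]$, and $\|u\|_2\le4$. By (8) and the mean value theorem, the density of $\vartheta_S\otimes F'_{S^c\setminus V}$ has modulus at most $C_M\alpha w(S)e^{-0.39\|x\|_2^2}$. The density of $F'_{V^c}$ is at least $c_Me^{-0.67\|x\|_2^2}$. Since $0.78>0.67$, the last display is at most $C_M\alpha^2w(S)^2$. From (10),

$$\mathrm{KL}(\tilde F\,\|\,\tilde F')\le\chi(\tilde F-\tilde F',\tilde F')\le C_M(\alpha W')^2 .$$

Consider the instance with $m_1=(2\alpha,\dots,2\alpha)$ and $m_i=0$ for $i\ge2$, contaminated by $G$. Each arm $i\ge2$ must be omitted. If arm $i$ alone is moved to $u$ and contaminated by $G'$, it leads objective $d$ by $2\alpha$ and must be returned.

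Let $N_i$ be the number of pulls of arm $i$. The change of measure inequality (Kaufmann et al., 2016, Lemma 1) gives, in the first instance,

$$\mathbb E[N_i]\,\mathrm{KL}(\tilde F\,\|\,\tilde F')\ge\mathrm{KL}\big(\mathrm{Ber}(1-\delta)\,\|\,\mathrm{Ber}(\delta)\big)\ge\log\frac1{2.4\delta}.$$

Summing over $i\ge2$ proves the bound. If $W'=0$, then $\mathcal R$ is empty and $\tilde F=\tilde F'$, so no algorithm is accurate. ∎

*The constant in Example 1.* Let $\varphi$ be the standard normal density. By (8), as $\rho\to0$, the density of $\partial_u\kappa_{\{1,2\}}(\nu)/\rho$ tends in $L^1$ to $u^1\varphi''\otimes\varphi'+u^2\varphi'\otimes\varphi''$. The norm of this limit is convex in $u$ and even in each coordinate. Its minimum over $\|u\|_\infty=1$ is therefore $\|\varphi''\|_1\|\varphi'\|_1=4/(\pi\sqrt e)$.

### A.8 Proof of Theorem 5

*Lower bound in (i).* Assume $q>0$. For a law $F$, define the linear operator $\mathcal K_F\mu=\sum_SQ(S)F_{S^c}\otimes\mu_S$ on signed measures, where $\mu_\emptyset$ is the mass of $\mu$. It preserves mass.

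Let $\bar q_S=\mathbb P(B\supseteq S)$. The marginal of $\mathcal K_F\mu$ on $U$ is $\sum_{S\subseteq U}\mathbb P(B\cap U=S)\,F_{U\setminus S}\otimes\mu_S$. Therefore

$$\bar q_U\|\mu_U\|\le\|\mathcal K_F\mu\|+\sum_{S\subsetneq U}\bar q_S\|\mu_S\| .$$

Induction on $|U|$ gives $q\|\mu\|\le C_M\|\mathcal K_F\mu\|$.

The same bound holds along the segment from $Q$ to the point mass at $[M]$, where the operator is the identity. Invertibility propagates along this segment in steps of fixed length, by Neumann series. So $\mathcal K_F$ is invertible and $\|\mathcal K_F^{-1}\|\le C_M/q$.

Take $F=\nu$ and $F'=\tau_u\nu$ with $u=2cq\,e_1$. The operator $\mathcal H=\mathcal K_{F'}^{-1}(\mathcal K_F-\mathcal K_{F'})$ has norm at most $C_M\|F-F'\|/q$, which is at most $1/4$ for small $c$. The map

$$G\mapsto(\mathcal HG)^-+\big(1-\|(\mathcal HG)^-\|\big)\delta_0$$

is then a contraction on laws. Its fixed point satisfies $G\ge(\mathcal HG)^-$. Hence $G'=G+\mathcal HG$ is nonnegative, and $\mathcal K_{F'}G'=\mathcal K_FG$. In particular $G'$ has mass one. So $F,F'$ are confusable and $D^*\ge cq$.

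*Upper bound in (i).* We construct test functions whose mean vanishes on every partially corrupted observation. Let $U_1,\dots,U_R$ list the nonempty proper subsets of $[M]$. By connectedness, each $U_j$ contains a vertex $d_j$ with a neighbor outside $U_j$. Define

$$\mathcal L_j=x^{d_j}+\sum_{a\in U_j}\rho_{d_ja}\partial_a,\qquad \mathcal L=\mathcal L_R^{2^{R-1}}\cdots\mathcal L_3^4\,\mathcal L_2^2\,\mathcal L_1 .$$

Let $V_j^n$ be the span of all $(f\phi_{\Sigma_{U_j}})\otimes\mu$, where $f$ is a polynomial of degree at most $n$ and $\mu$ is a Schwartz distribution in the remaining coordinates. Put $V_j^{-1}=\{0\}$.

Every $\mathcal L_l$ maps $V_j^n$ into $V_j^{n+1}$. Since $\mathcal L_j\phi_{\Sigma_{U_j}}=0$ (Stein's identity), $\mathcal L_j$ maps $V_j^n$ into $V_j^{n-1}$. Only $2^{j-1}-1$ factors act before $\mathcal L_j^{2^{j-1}}$. Thus $\mathcal L$ annihilates $V_j^0$ for every $j$.

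On the other hand, for a polynomial $f$,

$$\mathcal L_j(f\phi_\Sigma)=\Big(f\sum_{a\notin U_j}\rho_{d_ja}(\Sigma^{-1}x)^a+\sum_{a\in U_j}\rho_{d_ja}\partial_af\Big)\phi_\Sigma .$$

The linear form multiplying $f$ is nonzero by the choice of $d_j$. So each factor raises the degree of a nonzero $f$, and $\mathcal L$ is injective on polynomial multiples of $\phi_\Sigma$. In particular, the functions $\mathcal L\partial_a\phi_\Sigma$, $a\in[M]$, are linearly independent.

Choose $\psi_1,\dots,\psi_M\in C_c^\infty$ dual to them, and let $T_d=\mathcal L^*\psi_d\in C_c^\infty$, where $\mathcal L^*$ is the formal adjoint. For every law $G$ and every $j$,

$$\int T_d\,\partial_a\phi_\Sigma=\mathbf 1\{a=d\},\qquad\int T_d\,d\big(\nu_{U_j}\otimes G_{U_j^c}\big)=0.\tag{11}$$

Suppose that $\nu\star G=\tau_u\nu\star G'$. The one-dimensional marginals of $\nu$ and $\tau_u\nu$ then differ in norm by at most $2\epsilon/(1-\epsilon)$, so $\|u\|_\infty\le C\epsilon$. Integrate $T_d$ against the difference of the two contaminated laws, and split by the corrupted set $S$.

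- The term $S=\emptyset$ contributes $Q(\emptyset)(u^d+O(\|u\|_\infty^2))$, and $Q(\emptyset)\ge1-M\epsilon$.
- The nonempty proper sets have total probability at most $M\epsilon$. By (11) and the Lipschitz continuity of $T_d$, they contribute $O(\epsilon\|u\|_\infty)$.
- The term $S=[M]$ contributes $O(q)$.

All constants depend only on $\Sigma$. The contributions sum to zero, so

$$(1-M\epsilon)\|u\|_\infty\le C(\epsilon\|u\|_\infty+q).$$

For $\epsilon\le\epsilon_0$, this gives $\|u\|_\infty\le Cq$.

*Part (ii).* Let $u=\epsilon\sqrt{2\pi\lambda}\,e_1$. Objectives $2,\dots,M$ have the same joint law under $\nu$ and $\tau_u\nu$. The adversary sets $Z^d=Y^d$ for these objectives.

Given their values, let $f,f'$ be the two conditional laws of $Y^1$. They are normal with a common variance of at least $\lambda$, so $\|f-f'\|\le2\epsilon$. Hence $s=\gamma\|(f'-f)^+\|\le1$.

The adversary draws $Z^1$ from $\gamma(f'-f)^++(1-s)\delta_0$ under $\nu$, and from $\gamma(f-f')^++(1-s)\delta_0$ under $\tau_u\nu$. In both cases, the conditional law of $\tilde Y^1$ is

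$$(1-\epsilon)\max(f,f')+\epsilon(1-s)\delta_0 .$$

The observations thus have the same law, and the two-instance argument of Section A.3 completes the proof. ∎
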